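# The Minimax Price of Many Instruments with Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias-adjusted 2SLS with a Ridge first stage is known to be consistent when the first-stage coefficients are random and the number of instruments $k$ is proportional to the sample size $n$. We prove asymptotic normality for arbitrary fixed coefficients and non-normal errors, and show that a Liml version has smaller variance whenever the regressor is endogenous. We then determine what any estimator can achieve when the instrument covariance is unknown and has condition number at most $\kappa$. In the Gaussian model with bounded $\kappa$, the minimax variance has a closed form, and Ridge-regularized Liml attains it without knowledge of $\kappa$. We also give a necessary and sufficient condition for uniform consistency that allows $k/n$ and $\kappa$ to diverge.

## 1 Introduction

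This paper finds the smallest worst-case variance with which a causal effect can be estimated from many, possibly more than $n$, instrumental variables (IV) of unknown covariance. The estimator that attains it combines Ridge with limited information maximum likelihood (Liml), and the analysis rests on random matrix theory (RMT).

The classical remedies for the many-instrument bias of two-stage least squares (2SLS) require $k<n$ (Nagar, 1959; Bekker, 1994). Farbmacher, Groh, Mühlegger and Vollert (2024), henceforth FGMV, remove this restriction by centering the Ridge smoother. Their main theorem gives consistency when $k/n\to\gamma\in(0,\infty)$, the errors are normal, and the first-stage coefficients are isotropic random effects of fixed total strength. They also compute the limit of a variance estimator and optimize it over the penalty. They prove neither a limit distribution nor a lower bound, and their estimator beats Liml in some designs but loses in others.

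We strengthen their theorem in three steps. First, we prove asymptotic normality without random effects or normal errors, allowing the instrument strength to vanish. Second, we construct a data-driven Liml-Ridge estimator whose asymptotic variance never exceeds that of Liml or of the optimally tuned FGMV estimator. Third, our main result, Theorem 5.2, gives a matching lower bound over all estimators and the exact boundary of uniform consistency. It implies that, for $\gamma<1$, regularization improves on Liml in the worst case precisely when $\kappa<1/(1-\gamma)$. For bounded $\kappa$ and fixed strength, uniform consistency is possible precisely when $k=o(n^2)$.

Like FGMV, we assume homoskedasticity and one endogenous regressor. Our limits hold in probability or in distribution rather than almost surely, and the optimality statements concern Gaussian models. When $\kappa\to\infty$ and $k/n\to\gamma\in[1,\infty)$, we obtain the minimax rate but do not show that our constant is attained.

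In econometrics, regularized Liml is due to Carrasco and Tchuente (2015), in whose asymptotics the many-instrument part of the variance vanishes. Hansen and Kozbur (2014) prove asymptotic normality of a Ridge jackknife estimator under conditions on the regularized signal. Dovì et al. (2024) and Feng et al. (2025) give tests for $k>n$. The optimality theory of Liml concerns $k<n$ and procedures or parameter sets that are invariant to the choice of basis for the instruments (Chamberlain, 2007; Chioda and Jansson, 2009; Anderson et al., 2010; see also Kolesár, 2018). The $\sqrt k$ threshold for $k<n$ appears in Chao and Swanson (2005) and Mikusheva and Sun (2022).

In statistics, the Ridge limits we use are those behind Dobriban and Wager (2018) and Hastie et al. (2022). Dicker (2016) proves that Ridge is minimax in isotropic single-equation models. Lower bounds that perturb the design covariance together with the coefficients were developed for explained variance by Verzelen and Gassiat (2018); see also Kong and Valiant (2018). We use a rank-one prior of that kind and show that it is exactly least favorable for IV estimation.

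## 2 Model and Estimators

We observe $y,x\in\mathbb R^n$ and $Z\in\mathbb R^{n\times k}$, with rows $z_i'$, satisfying
$$y=\beta x+\varepsilon,\qquad x=Z\pi+\nu .$$
All parameters may depend on $n$.

**Assumption 1 (Model).** The pairs $\eta_i=(\varepsilon_i,\nu_i)'$ are i.i.d., centered and independent of $Z$, with uniformly bounded fourth moments. Their covariance matrix $\Omega$ has a positive definite limit.

**Assumption 2 (High-Dimensional Asymptotics).**

a) $Z=W\Sigma^{1/2}$, where $W$ has i.i.d. entries from a fixed law with mean 0, variance 1 and finite fourth moment.

b) $k/n\to\gamma\in(0,\infty)$.

c) $\kappa^{-1}I\le\Sigma\le I$ for a constant $\kappa$, and the spectral distribution of $\Sigma$ converges to $H$.

**Assumption 3 (Fixed Coefficients).** The vector $\pi$ is deterministic. The strength $\alpha^2=\pi'\Sigma\pi$ is bounded, and $\sqrt n\,\alpha^2\to\infty$. If $(t_j,o_j)$ are the eigenpairs of $\Sigma$, the distribution with mass $t_j(o_j'\pi)^2/\alpha^2$ at $t_j$ converges to $G$.

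The bound $\Sigma\le I$ fixes the units of $Z$. The limits $H$ and $G$ always exist along subsequences, so the direction of $\pi$ is unrestricted.

Let $\sigma_\varepsilon^2,\sigma_\nu^2,\sigma_{\varepsilon\nu}$ be the entries of $\Omega$ and $\rho$ the error correlation. Put
$$\delta=\sigma_{\varepsilon\nu}/\sigma_\varepsilon^2,\qquad u=\nu-\delta\varepsilon,\qquad f=Z\pi,\qquad w=f+u .$$
The variances of $u_i$ and $w_i$ are $\tau^2=\sigma_\nu^2(1-\rho^2)$ and $\sigma_w^2=\alpha^2+\tau^2$.

For a symmetric matrix $T$, define
$$\hat\beta^B(T)=\frac{x'Ty}{x'Tx},\qquad \hat\beta^L(T)=\arg\min_b\frac{(y-xb)'T(y-xb)}{|y-xb|^2}.$$
Let $R_\lambda=(ZZ'/n+\lambda I)^{-1}$ and $\hat v=\operatorname{tr}(R_\lambda)/n$. The Ridge smoother is $P_\lambda=I-\lambda R_\lambda$. We work with the traceless matrices
$$T_\lambda=(1+\lambda)(I-R_\lambda/\hat v).$$
Since $T_\lambda$ is a positive multiple of $P_\lambda-n^{-1}\operatorname{tr}(P_\lambda)I$, the estimator $\hat\beta^B(T_\lambda)$ is that of FGMV. We call $\hat\beta^L(T_\lambda)$ Liml-Ridge.

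The penalty ranges over $\Lambda=[\lambda_0,\infty]$. Here $\lambda_0=0$ if $\gamma\ne1$, and $\lambda_0$ is a fixed positive number if $\gamma=1$. Endpoints are defined by continuity. Thus $T_\infty=ZZ'/n-n^{-2}\operatorname{tr}(ZZ')I$, and $\hat\beta^L(T_0)$ is Liml when $\gamma<1$.

## 3 Results from Random Matrix Theory

For $\lambda>0$, let $\xi$ be the unique positive solution of the Silverstein equation
$$1-\frac\lambda\xi=\gamma\int\frac{t}{t+\xi}\,dH(t).\tag{3.1}$$
Then $1/\xi$ is the companion Stieltjes transform at $-\lambda$. Write
$$a(t)=\frac t{t+\xi},\qquad D=\gamma\int a^2\,dH<1,\qquad s=\frac\lambda{1+\lambda}.$$
For fixed $\lambda$, the limits in the next lemma are standard (Bai et al., 2007; Rubio and Mestre, 2011). We need them uniformly in $\lambda$.

**Lemma 3.1.** Under Assumptions 2 and 3, the following hold uniformly in $\lambda\in\Lambda$.

a) $\|T_\lambda\|+\|\partial T_\lambda/\partial s\|=O_p(1)$.

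b) In probability,
$$\frac{f'T_\lambda f}{n\alpha^2}\to(1+\lambda)\int a\,dG,\qquad \frac{\operatorname{tr}T_\lambda^2}n\to\frac{(1+\lambda)^2D}{1-D},$$
$$\frac{f'T_\lambda^2f}{n\alpha^2}\to(1+\lambda)^2\int\Big[a^2+\frac D{1-D}(1-a)^2\Big]dG .$$
The limits extend to continuous positive functions on $\Lambda$.

c) $\sum_i(T_\lambda)_{ii}^2=o_p(n)$ and $\max_i|(T_\lambda f)_i|=o_p(\sqrt n)$.

*Proof.* See Appendix A.

## 4 Liml Estimation and RMT

### 4.1 Limit Distribution

Both estimators are described by the function
$$V(\lambda;\omega)=\frac{\sigma_\varepsilon^2}{\alpha^4(\int a\,dG)^2}\Big[\alpha^2\!\int a^2dG+\frac D{1-D}\Big(\omega+\alpha^2\!\int(1-a)^2dG\Big)\Big].\tag{4.1}$$

**Theorem 4.1.** Under Assumptions 1–3, both estimators are consistent for every $\lambda\in\Lambda$, and
$$\frac{\sqrt n\,(\hat\beta^B(T_\lambda)-\beta)}{V(\lambda;\sigma_\nu^2(1+\rho^2))^{1/2}}\to_dN(0,1),\qquad \frac{\sqrt n\,(\hat\beta^L(T_\lambda)-\beta)}{V(\lambda;\sigma_\nu^2(1-\rho^2))^{1/2}}\to_dN(0,1).$$

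*Proof.* See Appendix B.

Liml-Ridge replaces $1+\rho^2$ by $1-\rho^2$. It is therefore strictly more precise at every penalty when $\rho\neq0$. Third and fourth moments of the errors do not enter either variance.

### 4.2 Variance Estimation and Tuning

Let $\hat\varepsilon=y-x\hat\beta^B(T_\infty)$ and $\hat w=x-\hat\varepsilon\,(\hat\varepsilon'x)/|\hat\varepsilon|^2$. We estimate the variance by
$$\hat V(T)=\frac{|\hat\varepsilon|^2\,|T\hat w|^2}{(x'Tx)^2}.$$
To avoid assuming that (4.1) has a unique minimizer, we average over penalties with exponential weights, a familiar device in regression (Leung and Barron, 2006):
$$\hat T=\int_\Lambda T_\lambda\,d\hat g,\qquad d\hat g\propto\exp\big\{(n/\hat V(T_\lambda))^{1/4}\big\}\,ds,\qquad \hat g(\Lambda)=1 .$$

**Theorem 4.2.** Under Assumptions 1–3,
$$\frac{\sqrt n\,(\hat\beta^L(\hat T)-\beta)}{\hat V(\hat T)^{1/2}}\to_dN(0,1),\qquad \hat V(\hat T)\le(1+o_p(1))\min_{\lambda\in\Lambda}V(\lambda;\tau^2).$$

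*Proof.* See Appendix B.

## 5 Minimax Variance and the Boundary of Consistency

### 5.1 Worst-Case Variance

Define $\bar\kappa=\min\{\kappa,1/(1-\gamma)_+\}$, with $1/0=\infty$, and
$$B=\bar\kappa^2(\gamma-1)(\alpha^2+\tau^2)+(2\bar\kappa-1)\tau^2,$$
$$X=\frac{B+\sqrt{B^2+4\gamma\bar\kappa^2\alpha^2\tau^2}}2,\qquad V^*=\frac{\sigma_\varepsilon^2}{\alpha^4}\,(\alpha^2+X).\tag{5.1}$$
With $\pi$ known, IV has variance $\sigma_\varepsilon^2/\alpha^2$. Hence $X$ is the price of estimating the first stage.

**Lemma 5.1.** The maximum of $\inf_{\lambda>0}V(\lambda;\tau^2)$ over all $H,G$ supported in $[1/\kappa,1]$ equals $V^*$. It is attained when $H$ and $G$ are point masses at $1$ and $1/\bar\kappa$, respectively.

*Proof.* See Appendix C.

If $\gamma<1$ and $\kappa\ge1/(1-\gamma)$, then $X=\gamma\tau^2/(1-\gamma)$, so $V^*$ is Bekker's variance of Liml. For smaller $\kappa$, the proof shows that $V^*$ is strictly smaller. The worst-case variance of the optimally tuned FGMV estimator is (5.1) with $\sigma_\nu^2(1+\rho^2)$ in place of $\tau^2$.

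For example, the isotropic design of FGMV has $\gamma=0.75$, $\alpha^2=3.75$, $\sigma_\nu^2=1$ and $\rho=0.6$. The price is 2.00 for their estimator, 1.92 for Liml and 1.13 for Liml-Ridge.

### 5.2 Optimality among All Estimators

We now allow any sequences $k$, $\kappa\ge1$ and $\underline\alpha^2>0$ with $\liminf k/n>0$ and $\underline\alpha^2$ bounded. Fix $C_0>1$ and a compact set $\mathcal O$ of positive definite $2\times2$ matrices with nonempty interior. Let $\Theta_n$ consist of the models with i.i.d. $z_i\sim N(0,\Sigma)$, independent errors $\eta_i\sim N(0,\Omega)$, and
$$\beta\in\mathbb R,\qquad \kappa^{-1}I\le\Sigma\le I,\qquad \underline\alpha^2\le\pi'\Sigma\pi\le C_0\underline\alpha^2,\qquad \Omega\in\mathcal O .$$
Evaluate $\bar\kappa$ and $V^*$ at $\gamma=k/n$ and at the true $(\alpha^2,\Omega)$. For a possibly randomized estimator $\tilde\beta$, put
$$\mathcal R_{n,M}(\tilde\beta)=\sup_{\Theta_n}\mathrm E\min\Big\{\frac{n(\tilde\beta-\beta)^2}{V^*},M\Big\},\qquad r_n=\frac{\sqrt{\bar\kappa n+\bar\kappa^2(k-n)_+}}{n\underline\alpha^2}.$$
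The loss is truncated because Liml has no moments. Appendix C shows that $V^*/n\asymp r_n^2$.

**Theorem 5.2.**

a) A uniformly consistent estimator on $\Theta_n$ exists if and only if $r_n\to0$. In that case some estimator has error $O_p(r_n)$ uniformly.

b) If $r_n\to0$, then
$$\lim_{M\to\infty}\liminf_{n\to\infty}\inf_{\tilde\beta}\mathcal R_{n,M}(\tilde\beta)\ge1 .$$

c) If $r_n\to0$, then $\limsup_n\mathcal R_{n,M}(\hat\beta^L(T))\le1$ for every $M$ in each of the following cases:

1. $k/n\to\gamma<\infty$, $\kappa$ is bounded, and $T=\hat T$. If $\gamma=1$, we require $\lambda_0\le\tau^2/(2\kappa^2\sigma_w^2)$ throughout $\Theta_n$.
2. $k/n\to\gamma<1$, $\kappa\to\infty$, and $T=T_0$.
3. $k/n\to\infty$, $\kappa$ is arbitrary, and $T=T_\infty$.

*Proof.* See Appendices D and E.

For bounded $\kappa$, part a) reads $n\underline\alpha^2/\sqrt k\to\infty$. For fixed strength, it requires $\kappa=o(n)$ when $k=n$, but $\kappa=o(\sqrt n)$ when $k=2n$.

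The argument also settles efficiency in the Gaussian version of FGMV's random effects model, for each $\Sigma$ separately.

**Corollary 5.2.1.** Let Assumptions 1 and 2 hold with normal errors. Let $\pi\sim N(0,\alpha^2I/\operatorname{tr}\Sigma)$ be independent of $Z$ and the errors, with $(\beta,\alpha^2,\Omega)$ fixed. Put $\lambda^*=\gamma\tau^2\alpha^{-2}\int t\,dH$ and $dG\propto t\,dH$. Then $\hat\beta^L(T_{\lambda^*})$ has asymptotic variance
$$V(\lambda^*;\tau^2)=\frac{\sigma_\varepsilon^2}{\alpha^2\int a\,dG}.$$
Even if $\Sigma$ is known, every neighborhood $\mathcal N$ of $(\beta,\alpha^2,\Omega)$ satisfies
$$\lim_{M\to\infty}\liminf_n\inf_{\tilde\beta}\sup_{\mathcal N}\mathrm E\min\{n(\tilde\beta-\beta)^2,M\}\ge V(\lambda^*;\tau^2).$$

*Proof.* See Appendix F.

After rescaling the instruments to unit average variance, $\lambda^*=(1-\rho^2)/F$ with $F=\alpha^2/(\gamma\sigma_\nu^2)$. The corresponding penalty in FGMV is $(1+\rho^2)/F$.

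## 6 Conclusion

The gain from Ridge in IV estimation does not depend on random first-stage coefficients. In the worst case it is governed by the condition number of the instruments, and for bounded condition numbers Liml-Ridge captures all of it. The hardest first stage lies along a single direction of low instrument variance. It remains open whether (5.1) is attained when $\kappa\to\infty$ and $k/n\to\gamma\in[1,\infty)$.

## Appendix A Proof of Lemma 3.1

**Part a).** By Bai and Yin (1993), the largest and the $\min(n,k)$-th largest eigenvalues of $WW'/n$ converge to $(1+\sqrt\gamma)^2$ and $(1-\sqrt\gamma)^2$. Also $\kappa^{-1}WW'\le ZZ'\le WW'$.

Let $N_s=((1-s)ZZ'/n+sI)^{-1}$ and $C_s=(ZZ'/n-I)N_s$, and let a bar denote $n^{-1}\operatorname{tr}$. Since $(1+\lambda)R_\lambda=N_s=I-(1-s)C_s$,
$$T_\lambda=(C_s-\bar C_sI)/\bar N_s,\qquad \bar N_s\ge(1+\|ZZ'/n\|)^{-1}.$$
This proves a) wherever $\|N_s\|=O_p(1)$, that is, for $\gamma>1$ or for $s$ bounded away from 0.

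For $\gamma<1$ and $\lambda\le1$, use $T_\lambda=(1+\lambda)(P_\lambda-\bar P_\lambda I)/(1-\bar P_\lambda)$. Here $\bar P_\lambda\le k/n$, and $\|\partial_\lambda P_\lambda\|$ is at most the inverse of the smallest nonzero eigenvalue of $ZZ'/n$.

**Parts b) and c) for fixed $\lambda\in(0,\infty)$.** Let $Q=(Z'Z/n+\lambda I)^{-1}$, let $Q_i$ omit row $i$, and put $q_i=z_i'Q_iz_i/n$. The Sherman–Morrison formula gives
$$Q=Q_i-\frac{Q_iz_iz_i'Q_i}{n(1+q_i)},\qquad Qz_i=\frac{Q_iz_i}{1+q_i},\qquad \lambda(R_\lambda)_{ii}=\frac1{1+q_i}.$$
For a unit vector $b$, the Efron–Stein inequality yields
$$\operatorname{Var}(b'Qb)\le n^{-2}\sum_i\mathrm E(b'Q_iz_i)^4=O(1/n).$$
The same bound holds for $Q_i$, so $\operatorname{Var}(\operatorname{tr}(\Sigma Q_i)/n)=O(1/n)$ by Minkowski's inequality. Since $\operatorname{Var}(q_i\mid Q_i)=O(1/n)$, we get $\operatorname{Var}(q_i)=O(1/n)$. By Cauchy–Schwarz and $\|\mathrm EQ_1-\mathrm EQ\|=O(1/n)$,
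$$I-\lambda\mathrm EQ=\mathrm E\frac{Q_1z_1z_1'}{1+q_1}=\frac{(\mathrm EQ)\Sigma}{1+\mathrm Eq_1}+O(n^{-1/2})$$
in operator norm. With $\xi_n=\lambda(1+\mathrm Eq_1)$, it follows that
$$\lambda\mathrm EQ=\xi_n(\Sigma+\xi_nI)^{-1}+O(n^{-1/2}),\qquad \mathrm E\big((R_\lambda)_{ii}-1/\xi_n\big)^2=O(1/n).$$
The identity $n-\lambda\operatorname{tr}R_\lambda=k-\lambda\operatorname{tr}Q$ shows that every limit point of the bounded sequence $\xi_n\geq\lambda$ solves (3.1). Hence, using $|\pi|^2\le\kappa\alpha^2$,
$$\hat v\to_p\frac1\xi,\qquad \frac{f'R_\lambda f}{n\alpha^2}=\frac{\pi'(I-\lambda Q)\pi}{\alpha^2}\to_p\int\frac{dG}{t+\xi}.$$
Both left sides are convex in $\lambda$, so their derivatives also converge. Equation (3.1) gives $d\xi/d\lambda=1/(1-D)$, and therefore
$$\frac{\operatorname{tr}R_\lambda^2}n\to_p\frac1{\xi^2(1-D)},\qquad \frac{f'R_\lambda^2f}{n\alpha^2}\to_p\frac1{1-D}\int\frac{dG}{(t+\xi)^2}.$$
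Together with $|f|^2/(n\alpha^2)\to_p1$, these limits give b).

The bound on $(R_\lambda)_{ii}$ gives the first claim in c). The second holds because $f_i$ and $|(R_\lambda f)_i|=|z_i'Q\pi|\le|z_i'Q_i\pi|$ have bounded fourth moments.

**Uniformity.** As $\lambda\to\infty$, $(1+\lambda)a(t)\to t$. As $\lambda\downarrow0$ with $\gamma<1$, we have $\xi\to0$, $a\to1$ and $D\to\gamma$. As $\lambda\downarrow0$ with $\gamma>1$, $\xi$ has a positive limit, at which $D<\gamma\int a\,dH=1$. Thus the limits in b) extend as claimed. By a), the normalized random quantities are stochastically equicontinuous in $s$, so the convergence is uniform. ∎

## Appendix B Proof of Theorems 4.1 and 4.2

**Step 1: Expansion.** Let $T$ be symmetric and possibly data dependent. Suppose that positive, possibly random, $d_n,m_n$ satisfy
$$|\varepsilon'T\varepsilon|+|\varepsilon'Tx|=O_p(d_n),\qquad x'Tx/m_n\to_p1,\qquad d_n/m_n\to_p0 .$$
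We claim that
$$\hat\beta^B(T)-\beta=\frac{\varepsilon'Tx+o_p(d_n)}{m_n},\qquad \hat\beta^L(T)-\beta=\frac{\varepsilon'Tw+o_p(d_n)}{m_n}.\tag{B.1}$$
The first formula is immediate. For the second, let $\mathsf A=(\varepsilon,x)'T(\varepsilon,x)$ and $\mathsf B=(\varepsilon,x)'(\varepsilon,x)/n$. Both $\mathsf B$ and $\mathsf B^{-1}$ are $O_p(1)$, and $\mathsf B_{12}/\mathsf B_{11}=\delta+o_p(1)$.

The smallest root $l$ of $\det(\mathsf A-l\mathsf B)=0$ is at most $\mathsf A_{11}/\mathsf B_{11}$. It is at least $-O_p(d_n)$, because $\mathsf A_{22}>0$ with probability tending to one. Thus $l=O_p(d_n)$ and $\mathsf A_{22}-l\mathsf B_{22}=m_n(1+o_p(1))$. The null vector of $\mathsf A-l\mathsf B$ is therefore $(1,-\Delta)'$ with $\Delta=\hat\beta^L(T)-\beta$. Its two equations give
$$\Delta=\frac{\mathsf A_{12}-l\mathsf B_{12}}{\mathsf A_{22}-l\mathsf B_{22}}=o_p(1),\qquad \mathsf A_{11}-l\mathsf B_{11}=\Delta(\mathsf A_{12}-l\mathsf B_{12})=o_p(d_n).$$
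Hence $\mathsf A_{12}-l\mathsf B_{12}=\mathsf A_{12}-\delta\mathsf A_{11}+o_p(d_n)=\varepsilon'Tw+o_p(d_n)$, which proves (B.1).

**Step 2: Uniform bounds.** For $e,e^*\in\{\varepsilon,u\}$, let $Y(s)$ be one of
$$e'T_\lambda e^*,\qquad f'T_\lambda e,\qquad f'T_\lambda^2u,\qquad u'T_\lambda^2u-\tau^2\operatorname{tr}T_\lambda^2 .$$
Both $Y$ and $\partial_sY$ have mean zero given $Z$. By Lemma 3.1a, their conditional variances are uniformly $O_p(n)$. Since $\sup|Y|\le C\int(|Y|+|\partial_sY|)\,ds$,
$$\sup_s|Y(s)|=O_p(\sqrt n).\tag{B.2}$$
By Lemma 3.1b, (B.1) now applies to every mixture $T$ of the $T_\lambda$, with $d_n=\sqrt n$ and $m_n=f'Tf$.

**Step 3: Normality.** Let $T=\int T_\lambda\,dg$, where the probability measure $g$ depends only on $Z$. Then $T$ is traceless, has norm $O_p(1)$, and inherits Lemma 3.1c.

Moreover, $n/\operatorname{tr}T^2=O_p(1)$. Indeed, the $T_\lambda$ are traceless nondecreasing functions of $ZZ'$, so $\operatorname{tr}(T_\lambda T_{\lambda'})\ge0$ by Chebyshev's sum inequality. By Lemma 3.1, with probability as close to one as desired, there is a constant $c>0$ such that this trace exceeds $cn$ whenever $|s-s'|\le c$. Some interval of length $c$ has $g$-mass at least $c/2$, which gives the bound.

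Condition on $Z$ and consider $\varepsilon'T(f+e)$ for $e\in\{\nu,u\}$. Its diagonal part $\sum_iT_{ii}\varepsilon_ie_i$ has mean zero and variance $o_p(n)$. The remainder is affine in each $\eta_i$, with a coefficient vector whose fourth moment is at most $C(|(Tf)_i|+\|T\|)^4$.

Following Lindeberg's method, as in Rotar' (1979), replace the $\eta_i$ one at a time by $N(0,\Omega)$ vectors. For a test function with three bounded derivatives, applied to the remainder divided by $\sqrt n$, the expectation changes by at most
$$Cn^{-3/2}\sum_i\big(|(Tf)_i|+\|T\|\big)^3=o_p(1).$$
For normal errors, $\varepsilon'T(f+e)$ is a centered linear plus quadratic Gaussian form. Its cumulant of order $j\ge3$ is bounded by $C_j\|T\|^{j-2}(|Tf|^2+\operatorname{tr}T^2)=O_p(n)$. Its variance is
$$\sigma_\varepsilon^2\big(|Tf|^2+\omega\operatorname{tr}T^2\big),$$
with $\omega=\sigma_\nu^2(1+\rho^2)$ for $e=\nu$ and $\omega=\tau^2$ for $e=u$. This variance is of exact order $n$, so the standardized form converges to $N(0,1)$. Taking $g$ to be a point mass and using Lemma 3.1b proves Theorem 4.1.

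**Step 4: Estimated weights.** Put $b_n=1/(\sqrt n\,\alpha^2)\to0$ and
$$V_Z(T)=\frac{n\sigma_\varepsilon^2(|Tf|^2+\tau^2\operatorname{tr}T^2)}{(f'Tf)^2}.$$
Theorem 4.1 gives $|\hat\varepsilon-\varepsilon|+|\hat w-w|=O_p(b_n\sqrt n)$. With (B.2), this yields $\hat V(T_\lambda)/V_Z(T_\lambda)=1+O_p(b_n)$ uniformly.

Define $g$ like $\hat g$, with $V_Z$ in place of $\hat V$, and let $T=\int T_\lambda\,dg$. The exponents in $g$ and $\hat g$ are of order $b_n^{-1/2}$, so they differ uniformly by $O_p(b_n^{1/2})$. Hence $\hat g-g\to_p0$ in total variation. It follows that
$$\|\hat T-T\|=o_p(1),\qquad \varepsilon'(\hat T-T)w=o_p(\sqrt n),\qquad x'\hat Tx/f'Tf\to_p1 .$$
Chebyshev's inequality for $|Tw|^2$, given $Z$, then shows $\hat V(\hat T)/V_Z(T)\to_p1$. Steps 1 and 3 give the normal limit.

Finally, $V_Z(T_\lambda)/V(\lambda;\tau^2)\to_p1$ uniformly. The functions $\alpha^4V(\cdot;\tau^2)$ are equicontinuous in $s$ and bounded away from zero and infinity. For $\epsilon>0$, the set $\{V\le(1+\epsilon/2)\min V\}$ thus has Lebesgue measure bounded below. The exponent on this set exceeds that on $\{V>(1+\epsilon)\min V\}$ by a diverging amount, so the latter set has $g$-mass $o_p(1)$. By the triangle inequality,
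$$V_Z(T)^{1/2}\le\frac{\int V_Z(T_\lambda)^{1/2}f'T_\lambda f\,dg}{\int f'T_\lambda f\,dg}=(1+o_p(1))\min_\Lambda V(\lambda;\tau^2)^{1/2}.\qquad∎$$

## Appendix C Proof of Lemma 5.1

**Step 1: Properties of $X$.** In Steps 1 and 2, write $\kappa$ for $\bar\kappa$, and put
$$\theta=1+\kappa(\gamma-1)\ge0,\qquad L=\kappa\sigma_w^2-\tau^2\ge\kappa\alpha^2 .$$
The equation $X^2=BX+\gamma\kappa^2\alpha^2\tau^2$ can be rewritten as
$$(X+\kappa\alpha^2)(X-\gamma\kappa\tau^2)=\theta LX.\tag{C.1}$$
Thus $\gamma\kappa\tau^2\le X\le\gamma\kappa\tau^2+\theta L$. Also $X>B$. In the setting of Section 5.2, these bounds imply
$$X\asymp\kappa+\kappa^2(\gamma-1)_+,\qquad V^*/n\asymp r_n^2.\tag{C.2}$$

**Step 2: A variational formula.** Consider the polynomial
$$\Phi(\xi)=\gamma\big[\tau^2(1+\kappa\xi)^2+\alpha^2\kappa^2\xi^2\big]-X\big[(1+\xi)^2-\gamma\big]=c_2\xi^2-2c_1\xi+c_0,$$
where $c_2=\gamma\kappa^2\sigma_w^2-X$, $c_1=X-\gamma\kappa\tau^2$ and $c_0=\gamma\tau^2+(\gamma-1)X$. Expanding gives
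$$c_1^2-c_0c_2=\gamma(X^2-BX-\gamma\kappa^2\alpha^2\tau^2)=0 .$$
Since $c_1+c_2=\gamma\kappa L>0$, this forces $c_2\ne0$. Since $\Phi(\sqrt\gamma-1)>0$, we have $\Phi=c_2(\xi-\xi^*)^2$ with $c_2>0$ and $\xi^*=c_1/c_2$.

By (C.1), $\xi^*\ge0$, with equality exactly when $\theta=0$. Also $\xi^*>\gamma-1$, because $c_1-(\gamma-1)c_2=\gamma[X-B+(\kappa-1)\tau^2]>0$. Therefore
$$X=\min_{\xi\ge(\gamma-1)_+}\frac{\gamma[\tau^2(1+\kappa\xi)^2+\alpha^2\kappa^2\xi^2]}{(1+\xi)^2-\gamma},\tag{C.3}$$
with unique minimizer $\xi^*$.

If $H$ and $G$ are point masses at $1$ and $1/\kappa$, the fraction in (C.3) equals $\alpha^4V(\lambda;\tau^2)/\sigma_\varepsilon^2-\alpha^2$. As $\lambda$ ranges over $(0,\infty)$, $\xi$ ranges over $((\gamma-1)_+,\infty)$. Hence $\inf_\lambda V=V^*$ for this pair.

**Step 3: General $H$ and $G$.** If $\theta=0$, then $\gamma<1$, and $\lambda\downarrow0$ gives $V=V^*$ for all $H,G$.

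If $\theta>0$, then $\bar\kappa=\kappa$. Choose $\lambda$ so that $\xi=\xi^*$. By (3.1),
$$\lambda\ge\xi^*\Big(1-\frac\gamma{1+\xi^*}\Big)>0 .$$
For $\gamma=1$ we have $\xi^{*2}=c_0/c_2\ge\tau^2/(\kappa^2\sigma_w^2)$, so this $\lambda$ is at least $\tau^2/(2\kappa^2\sigma_w^2)$.

The function $a$ lies between $a_-=1/(1+\kappa\xi)$ and $a_+=1/(1+\xi)$, and $D\le D_+=\gamma a_+^2<1$. The bracket in (4.1) is therefore at most $\int\chi(a)\,dG/(1-D_+)$, where
$$\chi(a)=\alpha^2a^2+D_+(\sigma_w^2-2\alpha^2a)>0 .$$
Since $1-1/\kappa\le\gamma$,
$$a_-(a-a_-)\le a_-a_+(1-a_-)(1-1/\kappa)\le D_+(1-a_-).$$
Consequently,
$$\chi(a_-)\Big(\frac{2a}{a_-}-1\Big)-\chi(a)=\frac{a-a_-}{a_-}\Big[2D_+(\sigma_w^2-\alpha^2a_-)-\alpha^2a_-(a-a_-)\Big]\ge0 .$$
Integrating and using $2z-1\le z^2$ gives $\int\chi\,dG\le\chi(a_-)(\int a\,dG)^2/a_-^2$. Thus
$$\frac{\alpha^4V(\lambda;\tau^2)}{\sigma_\varepsilon^2}\le\frac{\chi(a_-)}{(1-D_+)a_-^2}=\alpha^2+X.\qquad∎$$

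## Appendix D Proof of Theorem 5.2: Lower Bounds

**Step 1: A one-parameter family.** Fix $\Omega$. Consider a prior on $(\pi,\Sigma)$ under which $w=Z\pi+u$ is $N(0,\Gamma)$ given $Z$, where $u\sim N(0,\tau^2I)$ is independent of $(\pi,\Sigma,Z)$. Assume $\mathrm E\operatorname{tr}\Gamma=O(n)$, and put
$$\bar\psi=\frac n{\mathrm E\operatorname{tr}\Gamma^{-1}},\qquad \mathcal I=\mathrm E\operatorname{tr}\Gamma-n\bar\psi,\qquad c=\frac{\sigma_\varepsilon}{\bar\psi^{1/2}} .$$
Note that $\tau^2\le\bar\psi\le\mathrm E\operatorname{tr}\Gamma/n$.

Let $e\sim N(0,\sigma_\varepsilon^2I)$ be independent of everything else. For small $h$, generate the data by
$$y=e\cos h+cw\sin h,\qquad x-\delta y=w\cos h-c^{-1}e\sin h .$$
With $b_h=\cos h+\delta c\sin h$ and $\beta_h=c\sin h/b_h$, this is equivalent to
$$y=\beta_hx+e/b_h,\qquad x=Z(b_h\pi)+b_hu+(\delta\cos h-c^{-1}\sin h)e .$$
It is thus an IV model with effect $\beta_h$, first stage $b_h\pi$ and error covariance $\Omega+O(h)$. Also $d\beta_h/dh=c/b_h^2$.

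The law of $Z$ does not depend on $h$. Given $Z$, pass to an eigenbasis of $\Gamma$, with eigenvalues $\psi_j$. The coordinate pairs of $(y/\sigma_\varepsilon,(x-\delta y)/\bar\psi^{1/2})$ are independent. Each is a $N(0,\operatorname{diag}(1,\psi_j/\bar\psi))$ vector rotated by the angle $h$. The Fisher information for $h$ is therefore constant and equals
$$J=\mathrm E\sum_j\frac{(\psi_j-\bar\psi)^2}{\psi_j\bar\psi}=\frac{\mathcal I}{\bar\psi}.$$

Give $h$ the density proportional to $(h_0^2-h^2)^2$ on $[-h_0,h_0]$, whose Fisher information is $10/h_0^2$. The van Trees inequality (Gill and Levit, 1995) states that every estimator satisfies
$$\mathrm E(\tilde\beta-\beta_h)^2\ge\frac{(\mathrm E\,d\beta_h/dh)^2}{J+10/h_0^2}.$$
Suppose $\mathcal I\le\bar{\mathcal I}\to\infty$, and take $h_0=K(\bar\psi/\bar{\mathcal I})^{1/2}$ for fixed $K$. The range of $\beta_h$ is eventually an interval of length at most $3ch_0$. Applying the inequality to the projection of $\tilde\beta$ onto that interval gives, uniformly in $\tilde\beta$,
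$$\mathrm E\min\Big\{\frac{\bar{\mathcal I}(\tilde\beta-\beta_h)^2}{\sigma_\varepsilon^2},\,9K^2\Big\}\ge\frac1{1+10/K^2}-o(1).\tag{D.1}$$

**Step 2: The prior.** In Steps 2 and 3, $\gamma=k/n$, and $\alpha^2>0$ and $\kappa\ge1$ are parameters of the prior with $\theta=1+\kappa(\gamma-1)>0$. We evaluate $L$, $X$ and $\sigma_w^2$ at these parameters. Put
$$\zeta=\frac{\kappa-1}{\kappa\alpha^2},\qquad \ell=\frac\theta{\kappa^2\alpha^2},\qquad q=|\pi|^2 .$$
Draw $\pi$ from the density proportional to $(1+\zeta q)^{-n/2}e^{-n\ell q/2}$, and set $\Sigma=(I+\zeta\pi\pi')^{-1}$. Then $\pi'\Sigma\pi=q/(1+\zeta q)$.

The determinant in the likelihood of $Z$ cancels the first factor of the prior. The joint density of $(\pi,Z)$ is thus proportional to
$$\exp\big\{-\tfrac12\operatorname{tr}Z'Z-\tfrac12\pi'(\zeta Z'Z+n\ell I)\pi\big\}.$$
Hence $w$ is normal given $Z$, with $\Gamma=\tau^2I+\Psi$ and $\Psi=Z(\zeta Z'Z+n\ell I)^{-1}Z'$.

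The variable $U=\log(q/(\kappa\alpha^2))$ has a density $e^{-\varphi}$ with
$$\varphi'=\frac n2\Big[\frac{\zeta q}{1+\zeta q}+\ell q-\gamma\Big],\qquad \varphi''=\frac n2\Big[\frac{\zeta q}{(1+\zeta q)^2}+\ell q\Big].$$
Here $\varphi'(0)=0$ and $\varphi''(U)\ge e^{-|U|}\varphi''(0)\ge e^{-|U|}k/(2\kappa)$. Integration by parts gives $\mathrm E[U\varphi'(U)]=1$. By Markov's inequality, for $0<\epsilon\le1$,
$$\mathrm P(|U|>\epsilon)\le\frac{6\kappa}{k\epsilon^2}.\tag{D.2}$$

Likewise $\mathrm E\varphi'(U)=0$. This says that the increasing convex function $z\mapsto\zeta z+\ell z/(1-\zeta z)$, evaluated at $\pi'\Sigma\pi$, has mean $\gamma$. Its value at $\alpha^2$ is also $\gamma$. Jensen's inequality gives $\mathrm E\,\pi'\Sigma\pi\le\alpha^2$, and so
$$\mathrm E\operatorname{tr}\Gamma=\mathrm E|w|^2\le n\sigma_w^2.\tag{D.3}$$

**Step 3: A finite-sample information bound.** We show that
$$\mathcal I\le\bar{\mathcal I}:=\frac{n\alpha^4}{\alpha^2+X}+\frac{2\sigma_w^4}{\tau^2}.\tag{D.4}$$
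Let $\lambda=\tau^2\theta/(\kappa L)$. Comparing eigenvalues shows that $\tau^2\Gamma^{-1}=I-(\kappa\alpha^2/L)P_\lambda$. With $p=\operatorname{tr}(P_\lambda)/n$ and $\bar p=\mathrm Ep$, we obtain
$$\bar\psi=\psi(\bar p),\qquad \psi(z)=\frac{\tau^2}{1-\kappa\alpha^2z/L}.$$

The marginal density of $Z$ is proportional to $e^{-\operatorname{tr}Z'Z/2}\det(\zeta Z'Z+n\ell I)^{-1/2}$. Its negative log-gradient is $Z+\zeta Z(\zeta Z'Z+n\ell I)^{-1}$. The vector field $Z\mapsto R_\lambda Z$ has divergence $(k-\operatorname{tr}P_\lambda)\operatorname{tr}R_\lambda-\operatorname{tr}(R_\lambda P_\lambda)$. Integration by parts therefore gives
$$\mathrm E\big[(k-\operatorname{tr}P_\lambda)\operatorname{tr}R_\lambda\big]=\mathrm E\big[n\operatorname{tr}P_\lambda+\operatorname{tr}(R_\lambda P_\lambda)+\zeta\operatorname{tr}(R_\lambda\Psi)\big].$$
The last two terms sum to at most $2\operatorname{tr}R_\lambda$, since $P_\lambda\le I$ and $\zeta\Psi\le I$. Using $\lambda\operatorname{tr}R_\lambda=n(1-p)$ and Jensen's inequality,
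$$(1-\bar p)(\gamma-2/n-\bar p)\le\lambda\bar p.\tag{D.5}$$

Put $N=\tau^2\alpha^2+\sigma_w^2X$ and $p_0=LX/(\kappa N)$. Then
$$1-p_0=\frac{\tau^2(X+\kappa\alpha^2)}{\kappa N},\qquad \gamma-p_0=\frac{\theta\sigma_w^2X-\alpha^2(X-\gamma\kappa\tau^2)}{\kappa N}=\frac{\theta X}{\kappa(X+\kappa\alpha^2)},$$
where the last equality uses (C.1). Both quantities are positive, and their product is $\lambda p_0$. If $\bar p<p_0-2/n$, the left side of (D.5) would exceed $\lambda p_0>\lambda\bar p$. Hence $\bar p\ge p_0-2/n$.

Finally,
$$\psi(p_0)=\frac N{\alpha^2+X}=\sigma_w^2-\frac{\alpha^4}{\alpha^2+X},$$
and $0<\psi'(z)\le\sigma_w^4/\tau^2$ for $z\le p_0$. Thus $\bar\psi\ge\psi(p_0)-2\sigma_w^4/(n\tau^2)$. With (D.3), this proves (D.4).

**Step 4: Part b).** Fix $\Omega$ in the interior of $\mathcal O$ and $\epsilon\in(0,1]$ with $e^{4\epsilon}\le C_0$. Use the prior with parameters
$$\alpha_1^2=e^{2\epsilon}\underline\alpha^2,\qquad \kappa_1=1+e^{-\epsilon}(\bar\kappa-1).$$
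Its $\theta$ is positive, since either $\kappa_1<\bar\kappa$ or $\kappa_1=1$.

On $\{|U|\le\epsilon\}$ we have $\bar\kappa^{-1}I\le\Sigma\le I$ and $|\log(\pi'\Sigma\pi/\alpha_1^2)|\le\epsilon$. On this event, the model of Step 1 lies in $\Theta_n$ for all $|h|$ below a positive constant.

If $r_n\to0$, then $\bar\kappa/n\le r_n^2\underline\alpha^4\to0$. So (D.2) tends to zero, and the complementary event contributes $o(1)$ to (D.1). Also $\bar{\mathcal I}\to\infty$ by (C.2). On $\{|U|\le\epsilon\}$, formula (C.3) shows that $\bar{\mathcal I}/\sigma_\varepsilon^2$ is eventually within a factor $e^{O(\epsilon)}$ of $n/V^*$ at the realized model. For $M\ge9K^2$, (D.1) therefore gives
$$\liminf_n\inf_{\tilde\beta}\mathcal R_{n,M}(\tilde\beta)\ge\frac{e^{-O(\epsilon)}}{1+10/K^2}.$$
Letting $K\to\infty$ and $\epsilon\to0$ proves b).

**Step 5: Necessity in part a).** Suppose $r_n$ is bounded away from zero along a subsequence. Repeat the construction of Step 4 with $\min\{\bar\kappa,k\epsilon^2/60\}$ in place of $\bar\kappa$. By (D.2), the model lies in $\Theta_n$ with prior probability at least $9/10$. By (C.2) and (D.4), $J=O(1+r_n^{-2}+n/k)=O(1)$.

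The laws of the data at $0$ and at $h$ are within total variation distance $|h|\sqrt J/2$. Choose a small fixed $h>0$ for which this is at most $1/2$. Every test between the two laws then has error probabilities summing to at least $1/2$. But $\beta_h-\beta_0$ is bounded away from zero. A uniformly consistent estimator would thus give a test whose errors sum to at most $1/5+o(1)$, a contradiction. ∎

## Appendix E Proof of Theorem 5.2: Upper Bounds

Assume $r_n\to0$. It suffices to prove each bound along an arbitrary sequence of models in $\Theta_n$, and we may pass to subsequences.

**Cases 1 and 2 of part c).** In case 1, take a subsequence on which $\kappa$, $\Omega$ and both spectral distributions converge. Theorem 4.2 applies, and the penalty used in Step 3 of Appendix C belongs to $\Lambda$. The function $X$ is continuous and bounded away from zero, also as $\alpha^2\to0$. Hence $\hat V(\hat T)\le(1+o_p(1))V^*$, and the normal limit bounds the truncated risk by $1+o(1)$.

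In case 2, $T_0$ depends only on the column space of $Z$. Apply Theorem 4.1 with instruments $W$ and coefficients $\Sigma^{1/2}\pi$.

**The rate for $k\ge2n$, and case 3.** Let $\phi=\Sigma\pi/\alpha^2$, so that $\alpha^2|\phi|^2\le1$. Write $Z=f\phi'+Z_\circ$. The Gaussian matrix $Z_\circ$ is independent of $f$ and has row covariance at most $I$. If $T_\circ$ denotes $T_\infty$ computed from $Z_\circ$, then
$$T_\infty=T_\circ+A-\frac{\operatorname{tr}A}nI,\qquad A=\frac{|\phi|^2ff'+f\phi'Z_\circ'+Z_\circ\phi f'}n .$$
The nuclear norm of $A$ has bounded moments of every order. Summing the second moments of the entries gives
$$\mathrm E\operatorname{tr}T_\infty^2=\frac{(n-1)(n+2)}{n^2}\operatorname{tr}\Sigma^2\le(1+1/n)k,$$
and the same bound holds for $T_\circ$. By independence,
$$\mathrm E(f'T_\circ f)^2=2\alpha^4\mathrm E\operatorname{tr}T_\circ^2,\qquad \mathrm E|T_\circ f|^2=\alpha^2\mathrm E\operatorname{tr}T_\circ^2,\qquad \mathrm E(f'Z_\circ\phi)^2\le n .$$
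Since $|f|^2=n\alpha^2(1+O_p(n^{-1/2}))$, it follows that
$$f'T_\infty f=n\pi'\Sigma^2\pi+O_p(\sqrt k),\qquad (\mathrm E|T_\infty f|^2)^{1/2}\le\alpha\sqrt{(1+1/n)k}+C\alpha\sqrt n .$$
Thus (B.1) applies with $d_n=\sqrt k$ and $m_n=n\pi'\Sigma^2\pi\ge n\alpha^2/\kappa$. Both estimators based on $T_\infty$ have error $O_p(\kappa\sqrt k/(n\alpha^2))=O_p(r_n)$.

If $k/n\to\infty$, independence of $\varepsilon$ and $(w,Z)$ gives
$$\mathrm E\Big(\frac{\varepsilon'T_\infty w}{m_n}\Big)^2\le(1+o(1))\frac{\sigma_\varepsilon^2\sigma_w^2\kappa^2k}{n^2\alpha^4}=(1+o(1))\frac{V^*}n,$$
because $X\sim\gamma\kappa^2\sigma_w^2$ in (5.1). The remainder in (B.1) changes the truncated risk by $o(1)$. This proves case 3.

**The rate for $k<2n$.** Put $n_0=(k-n)_++n/\bar\kappa$. Then $n_0\le2n$, $n_0\to\infty$ and $r_n=\bar\kappa\sqrt{n_0}/(n\underline\alpha^2)$. Let
$$k'=\min\{k,\,n-\lceil n_0/4\rceil\},\qquad j=k-k'\le2n_0 .$$
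If $\bar\kappa<\kappa$, then $n_0=n-k$ and $j=0$. In all cases, therefore, $\kappa j\le2\bar\kappa n_0$.

Draw a uniformly distributed $k\times k'$ matrix $O$ with orthonormal columns, and use the instruments $ZO$. Given $O$, the data follow a Gaussian IV model with bounded error variances. Its signal $\tilde f$ lies in the span of $ZO$ and has strength
$$\tilde\alpha^2=\max_{0\ne b\in\operatorname{range}O}\frac{(b'\Sigma\pi)^2}{b'\Sigma b}.$$
Take $b=OO'\pi=p\pi+\sqrt{p(1-p)}\,|\pi|\,o$. Here $p=k'/k+o_p(1)$, $\mathrm E(1-p)=j/k$, and $o$ is a uniform unit vector orthogonal to $\pi$. Using $|\pi|^2\le\kappa\alpha^2$ and $|\Sigma\pi|\le\alpha$,
$$b'\Sigma\pi=\alpha^2\big(p+O_p(\sqrt{\kappa j}/k)\big),\qquad b'\Sigma b\le2\alpha^2\big(1+\kappa(1-p)\big).$$
Since $k'/k\ge1/4-o(1)$ and $\kappa j/k^2=O(r_n^2)$, we obtain
$$\alpha^2/\tilde\alpha^2=O_p(1+\kappa j/k)=O_p(\bar\kappa n_0/n).$$

Let $M_O$ project onto the orthogonal complement of the span of $ZO$, and let $T=I-nM_O/(n-k')$. Then $\operatorname{tr}T=0$, $T\tilde f=\tilde f$ and $\operatorname{tr}T^2\le4n^2/n_0$. So (B.1) applies with $d_n=n/\sqrt{n_0}$ and $m_n=n\tilde\alpha^2$, and
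$$\hat\beta^B(T)-\beta=O_p\Big(\frac1{\tilde\alpha^2\sqrt{n_0}}\Big)=O_p(r_n).\qquad∎$$

## Appendix F Proof of Corollary 5.2.1

By the law of large numbers, $\pi'\Sigma\pi\to_p\alpha^2$, and the distribution in Assumption 3 converges in probability to the stated $G$. Theorem 4.1 therefore applies conditionally on $\pi$, along almost surely convergent subsequences.

At $\lambda=\lambda^*$ we have $\alpha^2dG=(\gamma\tau^2/\lambda^*)\,t\,dH$. Using $t(1-a)=\xi a$ and (3.1),
$$\tau^2+\alpha^2\int(1-a)^2dG=\frac{\tau^2\xi}{\lambda^*}(1-D),\qquad \frac{\tau^2\xi}{\lambda^*}D=\alpha^2\int a(1-a)\,dG .$$
The bracket in (4.1) thus equals $\alpha^2\int a\,dG$, which gives the variance.

For the lower bound, apply Step 1 of Appendix D with $\Gamma=\tau^2I+\alpha^2ZZ'/\operatorname{tr}\Sigma$, adding $\beta x$ to $y$ to center the family at $\beta$. For small $h$ the family stays within the random effects model and within $\mathcal N$. Appendix A gives $\bar\psi\to\tau^2\xi/\lambda^*$, so
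$$\frac{\mathcal I}n\to\alpha^2+\tau^2-\frac{\tau^2\xi}{\lambda^*}=\alpha^2\int a\,dG .$$
The claim follows from (D.1) with $\bar{\mathcal I}=\mathcal I$ by letting $K\to\infty$. ∎
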